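# Nearly Optimal Bounds for Cyclic Forgetting after a Single Shuffle

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound forgetting in continual linear regression when $T$ tasks are shuffled once and then visited cyclically $m$ times. For an arbitrary order, the known bounds are $O(T^2/m)$ and $O(dT/m)$, where $d$ is the rank of the pooled data. We show that after one shuffle the expected forgetting is $O(\min\{d^2/T,\,d\}/m)$ up to powers of $\log T$. This holds for every collection of tasks, even if the initialization is chosen after the shuffle. Up to logarithms, the bound is optimal for all $d\le T$, and it gives the optimal rate $T/m$ for tasks of bounded size in any dimension. We also determine the largest loss on a single task, up to logarithms, for all $d$ and $T$, and show that shuffling stops helping when $d$ reaches order $T^2$.

## 1 Introduction

A model trained on one task after another may lose what it learned earlier. For linear regression this can be studied exactly, because fitting a task projects the parameters onto that task's solution space. When the tasks recur cyclically, the learner is the block Kaczmarz method, and forgetting is its mean squared residual.

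Jeong, Kong, Needell, Swartworth and Ward [Jeo+23] proved that $m$ cycles through $T$ tasks leave forgetting $O(T^2/m)$. They asked whether this can be lowered to $O(T/m)$. They also asked whether a random cyclic order does better, possibly at the cost of some dependence on the dimension.

We show that a random order does better, by a factor of up to about $T^3$, and we find the range of dimensions in which it helps. The difficulty is that the same permutation is reused in every cycle. After the first cycle no fresh randomness is left, and the iterate depends on the entire order.

### 1.1 Problem Setup

There are $T\ge2$ linear regression tasks, with data matrices $X_1,\dots,X_T$ and a common solution. A permutation $\pi$ of the tasks is chosen and extended periodically. At step $k$ the learner projects its iterate orthogonally onto the solution space of task $\pi(k)$.

#### 1.1.1 Normalizations

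As in [Jeo+23], we translate the common solution to $0$ and assume $\|X_j\|\le1$ and $\|w_0\|\le 1$. Let $Q_j$ be the orthogonal projection onto the row space of $X_j$, and put
$$P_j=I-Q_j,\qquad A=P_{\pi(T)}\cdots P_{\pi(1)},\qquad H=\sum_{j=1}^TQ_j,\qquad d=\operatorname{rank}H .$$
Thus $d$ is at most the ambient dimension and at most the total number of data points. We study the **forgetting** and the **largest task loss** after $m$ cycles:
$$F_\pi(m)=\sup_{\|w_0\|\le1}\frac1T\sum_{j=1}^T\|X_jA^mw_0\|^2,\qquad M_\pi(m)=\sup_{\|w_0\|\le1}\max_j\|X_jA^mw_0\|^2 .$$
In both quantities the initialization may depend on $\pi$ and $m$.

### 1.2 Observations

Since $\|X_jw\|\le\|Q_jw\|$, for upper bounds we may take $X_j=Q_j$. The component of $w_0$ in $\ker H$ never moves and incurs no loss. We may therefore work on $\mathbb C^d$ with $H$ positive definite.

Write $\|x\|_\Sigma^2=\langle x,\Sigma x\rangle$ for $\Sigma\succeq0$, and let $D=I-A^*A$. Run one cycle from $x$, and let $\Delta_j\in\operatorname{ran}Q_j$ be the vector that task $j$ subtracts from the iterate. Then
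$$x-Ax=\sum_j\Delta_j,\qquad \|x\|_D^2=\sum_j\|\Delta_j\|^2. \tag{1}$$
In particular $D$ is positive definite, since $\|x\|_D=0$ forces $Hx=0$.

We use the numerical range argument of [Jeo+23] in the following form. If a contraction $A$ satisfies $|\langle x,(I-A)x\rangle|\le\kappa\|x\|_D^2$ for all $x$, then for $m\ge0$,
$$\|A^m(I-A)\|\le\frac{5\kappa}{m+1},\qquad \|D^{1/2}A^m\|^2\le\frac{10\kappa}{m+1}. \tag{2}$$
Indeed, every $z$ in the numerical range $W(A)$ has $|1-z|\le2\kappa(1-|z|)$, so $|z^m(1-z)|\le2\kappa/(m+1)$. The first bound follows from the inequality $\|p(A)\|\le(1+\sqrt2)\sup_{W(A)}|p|$ for polynomials $p$ [CP17]. The second follows because $\|x\|_D^2\le2\|x-Ax\|$ when $\|x\|\le1$.

The cycle passes through each $\ker Q_j$, so $\|Q_jx\|\le\sum_i\|\Delta_i\|\le\sqrt T\|x\|_D$. As $\langle x,(I-A)x\rangle=\sum_j\langle Q_jx,\Delta_j\rangle$, we may always take $\kappa=T$. This recovers the bound of [Jeo+23]: for every order and every $m\ge0$,
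$$F_\pi(m)\le M_\pi(m)\le\frac{10T^2}{m+1}. \tag{3}$$

### 1.3 Prior Work

**Bounds for a fixed order.** Evron et al. [Evr+22] proved the upper bound $O(\min\{T^{3/2}/\sqrt m,\ dT/m\})$. They also gave a lower bound of $\Omega(T/m)$, which holds already for $d=2$ when the order is adversarial. The dimension-free bound $O(T^2/m)$ of [Jeo+23] is our starting point. Numerical ranges of products of projections were used earlier in [BS16; RZ23].

For rank-one tasks, Yu and Diakonikolas [YD26] recently proved $F_\pi(m)\le(d-1)\|\mathsf L_\pi\|^2/(mT)$. Here $\mathsf L_\pi$ is the strictly lower triangular part of the Gram matrix of the ordered, normalized data. For nearly parallel data, $\|\mathsf L_\pi\|$ is of order $T$ for every $\pi$, so shuffling does not improve the worst case of this estimate.

**Bounds for random orders.** When a fresh task is sampled independently at each step, the expected forgetting after $k$ steps is now known to be $O(1/k)$; see [Evr+26; DD26; SK26] and the references there. Those results do not cover the reuse of one permutation. Oswald and Zhou [OZ17] give linear rates for shuffled and preshuffled iterations, but the rates depend on the conditioning of the data. De Sa et al. [DeS+26] analyze a single shuffle for isotropic Gaussian data with $T=d\to\infty$. We make no assumption on conditioning or on the distribution of the data.

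### 1.4 Results

Throughout, $C$ and $c$ are positive absolute constants whose values may change from line to line.

**Theorem 1.** *For any tasks as above, a uniformly random permutation $\pi$, and every $m\ge1$,*
$$\mathbb E\,F_\pi(m)\le\frac Cm\min\Big\{\frac{d^2\log^7T}{T},\ d\log^6T,\ T^2\Big\},\qquad \mathbb E\,M_\pi(m)\le\frac Cm\min\{d\log^6T,\ T^2\}.$$

In terms of the number of steps $k=mT$, the first bound replaces $T^3/k$ by $d^2\log^7T/k$. If each task has at most $r$ data points, then $d\le rT$, and the expected forgetting is $O(rT\log^6T/m)$ in every ambient dimension.

**Theorem 2.** *Let $d,T\ge2$ and let $m\ge m_0(d,T)$. For each of the following statements there are $T$ tasks, with pooled rank at most $d$, for which it holds for every permutation $\pi$.*

*(a) Every task has rank at most one, and $F_\pi(m)\ge c\min\{d,T\}^2/(mT)$.*

*(b) $M_\pi(m)\ge c\min\{d,T^2\}/m$ and $F_\pi(m)\ge c\min\{d,T^2\}^{3/2}/(mT)$.*

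For large $m$, and up to powers of $\log T$, the worst case over all tasks is therefore as follows.

| Range | Previous bound on $m\,\mathbb EF_\pi$ | $m\,\mathbb EF_\pi$ | $m\,\mathbb EM_\pi$ |
|---|---|---|---|
| $2\le d\le T$ | $dT$ | $d^2/T$ | $d$ |
| $T\le d\le T^2$ | $T^2$ | between $T+d^{3/2}/T$ and $d$ | $d$ |
| $d\ge T^2$ | $T^2$ | $T^2$ | $T^2$ |

The derivation of (3) loses a factor $T$ twice. The first loss comes from bounding the task loss by the dissipation $\|x\|_D^2$, and the second from bounding the dissipation in cycle $m$. We reduce both factors to about $\sqrt d$.

For the first, we regard one cycle of iterates as a closed loop and estimate its size by Fourier analysis (Proposition 6). For the second, we study all the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of
$$E=D^{-1/2}(I-A)D^{-1/2},$$
whereas (2) needs only the largest. For a random order they are at most about $d/i$ (Theorem 5). The following lemma converts such decay into a bound on the dissipation.

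**Lemma 3.** *Let $A$ be any matrix with $\|A\|<1$, and define $D,E$ as above. Suppose that $\sigma_1(E)\le\kappa$ and $\sigma_{n+1}(E)\le n$, where $\kappa\ge2$ and $n\ge1$ is an integer. Then for all $m\ge0$,*
$$\|D^{1/2}A^m\|^2\le\frac{Cn\log\kappa}{m+1}.$$

### 1.5 Notation for proof

Inner products are conjugate linear in the first argument. Singular values with index beyond the dimension are zero, and $\|\cdot\|_F$ is the Frobenius norm. By (3), we may assume $1\le d\le T^2$ when proving Theorem 1. Put
$$N=T^5,\qquad L=\log N,\qquad\omega=e^{2\pi i/N},\qquad a_k=N|1-\omega^{-k}|.$$
For $g:\mathbb Z_N\to\mathbb C^d$, write $g(t)=\sum_k\hat g_k\omega^{kt}$ and $\nabla g(t)=g(t)-g(t-1)$. Define
$$\|g\|_\Sigma^2=\frac1N\sum_t\|g(t)\|_\Sigma^2=\sum_k\|\hat g_k\|_\Sigma^2,\qquad [g,f]=\sum_ka_k\langle\hat g_k,\hat f_k\rangle,\qquad [g]=[g,g]^{1/2}.$$
The last quantity is the classical Sobolev seminorm of order $1/2$. Let $\mathcal F$ be the Hilbert space of mean-zero functions with inner product $[\cdot,\cdot]$. Since $a_k\ge4\min\{k,N-k\}$, we have $\sum_{k\ne0}a_k^{-1}\le L$. Hence
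$$\max_t\|g(t)\|\le\sum_k\|\hat g_k\|\le\sqrt L\,[g]\qquad(g\in\mathcal F). \tag{4}$$
Let $U:\mathcal F\to\mathcal F$ multiply $\hat g_k$ by $(1-\omega^{-k})/|1-\omega^{-k}|$. This is a discrete version of the conjugate function. It preserves $[\cdot]$ and every $\|\cdot\|_\Sigma$. For all $g$ and all $f\in\mathcal F$,
$$[g,Uf]=\sum_t\langle g(t),\nabla f(t)\rangle. \tag{5}$$

## 2 Bounding the loop traced by one cycle

Give the tasks independent uniform slots $t_1,\dots,t_T\in\{0,\dots,N-1\}$. Let $\pi$ list the tasks by increasing slot, with ties broken at random. Then $\pi$ is uniform and is independent of the multiset of slots. Define
$$Sg=(Q_jg(t_j))_{j=1}^T\in(\mathbb C^d)^T,\qquad V(z_1,\dots,z_T)=\sum_jQ_jz_j,\qquad K=H^{-1/2}VS|_{\mathcal F}.$$
Note that $VV^*=H$. For a deterministic $s>0$, to be chosen later, put
$$B=V^*(s+H)^{-1}V,\qquad\bar B=\sum_jB_{jj}.$$
The blocks of $B$ are $B_{ij}=Q_i(s+H)^{-1}Q_j$. Since $0\preceq B\preceq I$ and $B$ has rank $d$, we have $\|B\|_F^2\le d$, $\|\bar B\|\le d$ and $0\preceq\bar B\preceq H$.

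The next lemma collects the concentration estimates we need. It is proved in the supplementary material.

**Lemma 4.** *With probability at least $1-CT^{-3}$, the slots are distinct and nonzero, and the following hold for all $g\in\mathcal F$.*

1. *$\big|\|Sg\|^2-\|g\|_H^2\big|\le\eta\|g\|_H^2+3\eta^{-1}L^2[g]^2$ for $\eta=\frac12$ and for $\eta=\frac1{2\sqrt d}$.*
2. *$\big|\langle Sg,BSg\rangle-\|g\|_{\bar B}^2\big|\le CL^2\sqrt d\,[g]^2$.*
3. *$\|K\|_F^2\le8L^2d$.*

Call this the *good event*, and assume it for the rest of the section. Part 1 with $\eta=1/2$ gives, for $g\in\mathcal F$,
$$\|g\|_H^2\le2\|Sg\|^2+CL^2[g]^2,\qquad\|Sg\|^2\le3\|g\|_H^2+CL^2[g]^2. \tag{6}$$
The second inequality also holds when $g$ has nonzero mean. To see this, use $\|Sg\|^2\le2\|\hat g_0\|_H^2+2\|S(g-\hat g_0)\|^2$ and apply part 1 to $g-\hat g_0$.

For $x\in\mathbb C^d$ define the loop $y_x:\mathbb Z_N\to\mathbb C^d$ as follows. Set $y_x(0)=x$. For $1\le t<N$, set $y_x(t)=P_jy_x(t-1)$ if $t=t_j$, and $y_x(t)=y_x(t-1)$ if slot $t$ is empty. Write $y_x=\bar y_x+f_x$, where $\bar y_x$ is the mean and $f_x\in\mathcal F$. Both parts are linear in $x$, and $\|\bar y_x\|\le\|x\|$. Since $Sy_x=0$,
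$$Sf_x=-V^*\bar y_x,\qquad\|Sf_x\|=\|\bar y_x\|_H=\|Kf_x\|. \tag{7}$$
Let $\Delta=(\Delta_j)_j$ be as in (1), so that $\|\Delta\|=\|x\|_D$ and $V\Delta=x-Ax$. The loop jumps by $-\Delta_j$ at $t_j$ and by $x-Ax$ at $0$. So (5) gives, for every $g$,
$$[g,Uf_x]=\langle g(0),x-Ax\rangle-\langle Sg,\Delta\rangle. \tag{8}$$
Taking $g=Uf_x$ and using (4), we obtain
$$[f_x]^2\le\sqrt L\,[f_x]\,\|x-Ax\|+|\langle SUf_x,\Delta\rangle|. \tag{9}$$

**Theorem 5.** *On the good event, $\sigma_i(E)\le CL^4d/i$ for every $i\ge1$.*

*Proof.* Fix $0\le n<d$ and put $r=d/(n+1)\ge1$. Consider those $x$ for which $f=f_x$ is orthogonal to the top $n$ right singular vectors of $K$. They form a subspace of codimension at most $n$. We claim that on this subspace
$$[f]^2\le CL^4r\,\|x\|_D^2. \tag{10}$$

By (7) and part 3 of Lemma 4, $\|Sf\|^2\le8L^2r[f]^2$. By (6) and the invariance of the norms under $U$,
$$\|f\|_H^2\le CL^2r[f]^2,\qquad\|SUf\|^2\le CL^2r[f]^2.$$
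Then (9) gives
$$[f]^2\le2L\|x-Ax\|^2+CL^2r\|x\|_D^2. \tag{11}$$

It remains to control the closing jump $x-Ax$. For $\tau\ge L^2$ and $0<h\le T$, let
$$\phi_h(t)=\max\Big\{0,\ 1-\frac{h|t|}{\tau N}\Big\},$$
where $|t|$ is the cyclic distance from $t$ to $0$. This function is supported on at most $1+2\tau N/h$ points. Its increments are at most $h/(\tau N)$ in size, and its total variation is at most $2$. Therefore
$$\frac hN\sum_t\phi_h(t)^2\le3\tau,\qquad\frac Nh\sum_t|\nabla\phi_h(t)|^2\le\frac2\tau.$$
For a unit vector $u$, set $g(t)=\phi_H(t)u$, using the functional calculus of $H$. Then
$$g(0)=u,\qquad \|g\|_H^2\le3\tau,\qquad \sum_ka_k^2\|\hat g_k\|_{H^{-1}}^2\le\frac2\tau.$$
Cauchy–Schwarz gives $[g]^2\le\sqrt6$ and $|[g,Uf]|^2\le2\|f\|_H^2/\tau$. By (6), $\|Sg\|^2\le C\tau$. Substituting in (8) and maximizing over $u$ gives
$$\|x-Ax\|^2\le C\tau\|x\|_D^2+\frac{CL^2r}\tau[f]^2.$$
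Insert this in (11), with $\tau$ a large constant multiple of $L^3r$. The term in $[f]^2$ is absorbed by the left side, which proves (10).

Define $J:\mathbb C^d\to\mathcal F$ by $Jv=f_{D^{-1/2}v}$. By (10), $\sigma_{n+1}(J)^2\le CL^4d/(n+1)$ for all $n\ge 0$. Taking $g=y_{x'}$ in (8) gives $[f_{x'},Uf_x]=\langle x',(I-A)x\rangle$, that is, $E=J^*UJ$. Since $U$ is unitary, $\sigma_{2n+1}(E)\le\sigma_{n+1}(J)^2$, and the theorem follows. ∎

The case $n=0$ of (10) bounds $[f_x]^2$ by about $d$ times the dissipation. For loops that nearly close, the factor improves to about $\sqrt d$.

**Proposition 6.** *Let $\mu=L^2\sqrt d$ and $s=\mu\lambda$, where $\lambda>0$. On the good event, every $x$ satisfies*
$$[f_x]^2\le C\Big(\mu\|x\|_D^2+\lambda\|x\|^2+(\lambda^{-1}+L)\|x-Ax\|^2\Big).$$

*Proof.* For $g\in\mathcal F$ put $q(g)=\langle Sg,(I-B)Sg\rangle$. Combine parts 1 and 2 of Lemma 4, with $\eta=1/(2\sqrt d)$. Since $\|g\|_{\bar B}^2\le d[g]^2$, this gives
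$$\big|q(g)-\|g\|_{H-\bar B}^2\big|\le\tfrac12\|g\|_{H-\bar B}^2+C\mu[g]^2.$$
Apply this to $f=f_x$ and to $Uf$. As $U$ preserves both seminorms,
$$q(Uf)\le3q(f)+C\mu[f]^2.$$
By (7),
$$q(f)=\langle\bar y_x,\ sH(s+H)^{-1}\bar y_x\rangle\le s\|x\|^2.$$
Since $(I-B)^{-1}=I+V^*V/s$, Cauchy–Schwarz gives
$$
\begin{aligned}
|\langle SUf,\Delta\rangle|^2&\le q(Uf)\big(\|x\|_D^2+s^{-1}\|x-Ax\|^2\big)\\
&\le\big(3\lambda\|x\|^2+C[f]^2\big)\big(\mu\|x\|_D^2+\lambda^{-1}\|x-Ax\|^2\big).
\end{aligned}
$$
Substitute this in (9), and absorb the terms involving $[f]$ by the inequality of arithmetic and geometric means. ∎

## 3 Application to cyclic forgetting bounds

We first prove the dissipation bound, which is deterministic.

*Proof of Lemma 3.* By hypothesis there is a subspace $\mathcal N$ of codimension at most $n$ such that
$$|\langle x',(I-A^*)x\rangle|\le n\|x'\|_D\|x\|_D\qquad\text{for all }x'\in\mathcal N\text{ and all }x. \tag{12}$$
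Fix $m\ge1$ and a unit vector $u$. Put $v=D^{1/2}u$ and $\rho=1-\frac1{2m}$. For $|\zeta|=\rho$ let $x_\zeta=(I-\zeta A^*)^{-1}v$, so that
$$(1-\zeta)x_\zeta=v-\zeta(I-A^*)x_\zeta. \tag{13}$$
We have
$$\tfrac12\|x_\zeta\|_D^2\le\|x_\zeta\|^2-\|Ax_\zeta\|\|x_\zeta\|\le\operatorname{Re}\langle x_\zeta,v\rangle\le\|x_\zeta\|_D,$$
and hence $\|x_\zeta\|_D\le2$.

Integrals below are with respect to normalized arc length on the circle $|\zeta|=\rho$. Let $\mathcal A_b$ be the part of this circle where $b\le|1-\zeta|<2b$. It has measure at most $Cb$. We claim that
$$\int_{\mathcal A_b}\|x_\zeta\|^2\le Cn. \tag{14}$$

Use the inner product $\langle x,z\rangle_*=\langle x,(bI+nD)z\rangle$. For $\zeta\in\mathcal A_b$, let $x'$ be the $*$-orthogonal projection of $x_\zeta$ onto $\mathcal N$. By (12) and (13), $b|\langle x',x_\zeta\rangle|\le3n\|x'\|_D$. Thus
$$\|x'\|_*^2=\langle x',x_\zeta\rangle_*\le5n\|x'\|_D\le5\sqrt n\,\|x'\|_*,$$
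so $\|x'\|_*^2\le25n$.

Let $(e_i)$ be a $*$-orthonormal basis of the $*$-orthogonal complement of $\mathcal N$. It has at most $n$ elements and does not depend on $\zeta$. The functional $e\mapsto n\langle Dx_\zeta,e\rangle$ has $*$-norm at most $2\sqrt n$. Bessel's inequality therefore gives
$$b\|x_\zeta\|^2\le\|x'\|_*^2+\sum_i|\langle e_i,x_\zeta\rangle_*|^2\le33n+2b^2\sum_i|\langle e_i,x_\zeta\rangle|^2.$$
By Parseval's identity and telescoping,
$$\int|\langle e_i,x_\zeta\rangle|^2=\sum_{k\ge0}\rho^{2k}|\langle A^ke_i,v\rangle|^2\le\sum_{k\ge0}\|A^ke_i\|_D^2\le\|e_i\|^2\le\frac1b.$$
The last two displays prove (14).

Next, apply $A^{*m}$ to (13) and use (2). On $\mathcal A_b$ this gives
$$b\|A^{*m}x_\zeta\|\le\sqrt{10\kappa/m}+(5\kappa/m)\|x_\zeta\|.$$
Use this estimate when $b\ge\kappa/m$, and use $\|A\|\le1$ otherwise. Together with (14), we get
$$\int_{\mathcal A_b}\|A^{*m}x_\zeta\|^2\le Cn\min\Big\{1,\frac\kappa{mb}\Big\}.$$
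The sets $\mathcal A_b$ with $b=2^i/(2m)$, $i\ge0$, cover the circle. Summing over them and using $\rho^m\ge1/2$,
$$\frac m4\|(A^*)^{2m}v\|^2\le\sum_{k\ge0}\rho^{2k}\|(A^*)^{m+k}v\|^2=\int\|A^{*m}x_\zeta\|^2\le Cn\log\kappa.$$
Maximizing over $u$ proves the lemma for positive even exponents. The other exponents follow because $\|D^{1/2}A^m\|$ is nonincreasing in $m$ and at most $1$. ∎

*Proof of Theorem 1.* Fix $m\ge0$. Let $\kappa=CL^4d\ge2$ be the bound of Theorem 5, and take $\lambda=\kappa/(m+1)$ in Proposition 6. This fixes $s$ deterministically.

On the good event, (2) applies with this $\kappa$, and Lemma 3 applies with $n=\lceil\sqrt\kappa\rceil$. Also $\log\kappa\le CL$. So for $\|w\|\le1$, the point $x=A^mw$ satisfies
$$\|x-Ax\|\le\min\{2,5\lambda\},\qquad\|x\|_D^2\le\frac{CL^3\sqrt d}{m+1}.$$
Proposition 6 now gives
$$[f_{A^mw}]^2\le\frac{CL^5d}{m+1}\qquad(\|w\|\le1). \tag{15}$$

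*The largest task loss.* Since $Q_jy_x(t_j)=0$, we have $Q_jx=Q_j(f_x(0)-f_x(t_j))$. By (4) and (15), $M_\pi(m)\le CL^6d/(m+1)$ on the good event. By (3), the complement of that event contributes at most $C/(T(m+1))$ to the expectation. Since $F_\pi\le M_\pi$, only the bound involving $d^2/T$ remains to be proved.

*The forgetting.* We use the monotonicity of Frobenius norms, as in [Evr+22; YD26], together with the invariance of a random order under rotation. Let
$$\Phi(k)=\mathbb E\,\|H^{1/2}P_{\pi(k)}\cdots P_{\pi(1)}\|_F^2.$$
Deleting the rightmost projection cannot decrease the norm, and $\pi(\cdot+1)$ has the same law as $\pi$. So $\Phi$ is nonincreasing. Put $\nu(t)=\#\{j:t_j\le t\}$ and
$$R=\frac1N\sum_{t=0}^{N-1}\|H^{1/2}P_{\pi(mT+\nu(t))}\cdots P_{\pi(1)}\|_F^2.$$
The function $\nu$ is independent of $\pi$ and is at most $T$. Hence
$$T\,\mathbb EF_\pi(m+1)\le\Phi((m+1)T)\le\mathbb ER.$$

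On the good event, $R=\sum_{i=1}^d\|y_{A^me_i}\|_H^2$, where $(e_i)$ is the standard basis. By (6) and (7),
$$\|y_x\|_H^2=\|\bar y_x\|_H^2+\|f_x\|_H^2\le3\|Kf_x\|^2+CL^2[f_x]^2.$$
Inequality (15) bounds the operator norm of the map $w\mapsto f_{A^mw}$. Therefore
$$R\le\big(3\|K\|_F^2+CL^2d\big)\frac{CL^5d}{m+1}\le\frac{CL^7d^2}{m+1}.$$

In each product defining $R$, the leftmost $mT$ projections form $m$ cycles of a rotated order. So (3) gives $R\le10dT^3/(m+1)$ for every outcome, and the complement of the good event contributes at most $Cd/(m+1)$ to $\mathbb ER$. We conclude that
$$\mathbb EF_\pi(m+1)\le \frac{CL^7d^2}{(m+1)T}\qquad\text{for all }m\ge0.\qquad∎$$

## 4 Tasks that are hard in every order

Both examples in Theorem 2 have $n\le T$ active tasks, which are orthogonal projections. The other tasks have $X_j=0$ and affect neither $A$ nor $H$. Thus
$$F_\pi(m)=\frac1T\|H^{1/2}A^m\|^2,\qquad M_\pi(m)\ge\frac1n\|H^{1/2}A^m\|^2. \tag{16}$$
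As in the lower bound of [Evr+22], the solution spaces meet at angles of order $m^{-1/2}$.

**Lemma 7.** *Fix $\Theta_1,\dots,\Theta_n\in\mathbb R^{r\times q}$ and set $\Theta_0=\Theta_n$. Let $X_j$ be the rank-$r$ orthogonal projection on $\mathbb R^{q+r}$ with kernel $\{(x,m^{-1/2}\Theta_jx):x\in\mathbb R^q\}$. Put $G=\sum_{j=1}^n\Theta_j^*(\Theta_j-\Theta_{j-1})$. For the order $1,\dots,n$ and every unit $x\in\mathbb C^q$,*
$$\liminf_{m\to\infty}\ m\|H^{1/2}A^m\|^2\ge\sum_{j=1}^n\|(\Theta_j-\Theta_n)e^{-G}x\|^2.$$

*Proof.* Let $\varepsilon=m^{-1/2}$. Task $j$ sends $(x,\varepsilon\Theta_{j-1}x)$ to $(x',\varepsilon\Theta_jx')$, where
$$x'=(I+\varepsilon^2\Theta_j^*\Theta_j)^{-1}(I+\varepsilon^2\Theta_j^*\Theta_{j-1})x.$$
Start from $(x,\varepsilon\Theta_nx)$, whose norm tends to $1$. Each cycle multiplies the first component by $I-G/m+O(m^{-2})$. After $m$ cycles that component is therefore $x_m=e^{-G}x+o(1)$, and the loss on task $j$ is $\varepsilon^2\|(\Theta_j-\Theta_n)x_m\|^2+O(\varepsilon^4)$. Complex $x$ is allowed because a real matrix has the same operator norm over $\mathbb R$ and over $\mathbb C$. ∎

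*Proof of Theorem 2(a).* Take $n=\min\{d,T\}$, $q=n$, $r=1$ and $\Theta_jx=n\,x(j)$. The data points are then equicorrelated, as in the example of Sun and Ye [SY21] for cyclic coordinate descent. Reordering the tasks only permutes coordinates, so it suffices to treat the order $1,\dots,n$.

Here $G=n^2\nabla$, where $\nabla$ now acts on $\mathbb Z_n$. The unit vector $u(j)=n^{-1/2}e^{2\pi ij/n}$ satisfies $\nabla u=\ell u$, with
$$\ell=1-e^{-2\pi i/n},\qquad|\ell|\le\frac{2\pi}n,\qquad0\le\operatorname{Re}\ell\le\frac{2\pi^2}{n^2}. \tag{17}$$
Since $\sum_j|u(j)-u(n)|^2=2$, the lower bound in Lemma 7 is at least $2e^{-4\pi^2}n^2$. Now apply (16). ∎

For part (b), we couple $n$ copies of this example, rotating at slightly different speeds, so that their contributions add coherently at cycle $m$. The proof is in the supplementary material.

## 5 Future Work

For $T\ll d\ll T^2$ we have determined the largest task loss up to logarithms, but not the average forgetting. Our bounds place the latter between $(T+d^{3/2}/T)/m$ and $d\log^6T/m$, and closing this gap remains open.

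We have not optimized the logarithms. In particular, we do not know whether $\mathbb EF_\pi(m)\le Cd^2/(mT)$ holds with no logarithmic factor.

# Supplementary Material

## A Proof of Lemma 4

We use two published inequalities.

- For independent random Hermitian matrices $Z_j$ and a fixed Hermitian matrix $Z_0$,
$$\mathbb E\operatorname{tr}\exp\Big(Z_0+\sum_jZ_j\Big)\le\operatorname{tr}\exp\Big(Z_0+\sum_j\log\mathbb Ee^{Z_j}\Big).$$
This follows by iterating [Tro12, Corollary 3.3].
- Consider a Hilbert space valued martingale that starts at $0$ and has increments bounded in norm by constants $b_i$. Its final norm exceeds $u(\sum_i b_i^2)^{1/2}$ with probability at most $2e^{-u^2/2}$ [Pin94, Theorem 3.5]. We always take $u^2=8L$, so each application fails with probability at most $2N^{-4}$.

The slots are distinct and nonzero except with probability at most $T^2/N=T^{-3}$.

*Part 1.* Define independent Hermitian operators $Y_j$ on $\mathcal F$ by $[g,Y_jg]=\|Q_jg(t_j)\|^2/L$. By (4), $0\preceq Y_j\preceq I$. The quadratic forms of $\sum_jY_j$ and $\sum_j\mathbb EY_j$ are $\|Sg\|^2/L$ and $\|g\|_H^2/L$, respectively.

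For $|\theta|\le1$, convexity gives $e^{\theta Y_j}\preceq I+(\theta+\theta^2)Y_j$. Hence $\log\mathbb Ee^{\theta Y_j}\preceq(\theta+\theta^2)\mathbb EY_j$, and
$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_jY_j-(\theta+\theta^2)\sum_j\mathbb EY_j\Big)\le\dim\mathcal F\le N^2.$$
By Markov's inequality, with probability at least $1-1/N$,
$$\theta\sum_j(Y_j-\mathbb EY_j)\preceq\theta^2\sum_j\mathbb EY_j+3L\,I.$$
Taking $\theta=\pm\eta$ for both values of $\eta$ proves part 1.

*Part 2.* We have
$$\langle Sg,BSg\rangle-\|g\|_{\bar B}^2=\sum_{k,l\ne0}\langle\hat g_k,\Xi_{kl}\hat g_l\rangle,\qquad\Xi_{kl}=\sum_{i,j}\omega^{-kt_i+lt_j}B_{ij}-\delta_{kl}\bar B.$$
Fix $k,l\ne0$. If $k=l$, the terms with $i=j$ cancel $\bar B$. If $k\ne l$, those terms are independent and centered, so the martingale inequality bounds their sum by $\sqrt{8Ld}$ in Frobenius norm.

The terms with $j<i$ sum to $\sum_i\omega^{-kt_i}Z_i$, where $Z_i=\sum_{j<i}\omega^{lt_j}B_{ij}$. The martingale inequality gives $\|Z_i\|_F^2\le8L\sum_j\|B_{ij}\|_F^2$ for each $i$. Replace $Z_i$ by zero when this fails, a decision that depends only on $t_1,\dots,t_{i-1}$. The modified sum is a martingale with bounded increments, so one more application bounds it by $8L\|B\|_F\le8L\sqrt d$. The terms with $j>i$ are treated in the same way, with the indices reversed.

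By a union bound, $\|\Xi_{kl}\|\le CL\sqrt d$ for all $k,l\neq0$, except with probability $CT/N^2$. Part 2 now follows from (4).

*Part 3.* Since $\sum_j\|H^{-1/2}Q_j\|_F^2=d$, one application of the martingale inequality for each $k\neq 0$ gives
$$\|K\|_F^2=\sum_{k\ne0}\frac1{a_k}\Big\|\sum_j\omega^{kt_j}H^{-1/2}Q_j\Big\|_F^2\le L\cdot8Ld.$$
The failure probabilities add up to at most $CT^{-3}$. ∎

## B Proof of Theorem 2(b)

Let $n=\min\{T,\lfloor\sqrt{d/2}\rfloor\}$. If $n<4$, then $\min\{d,T^2\}\le32$, and the example of part (a) with two active tasks suffices. So assume $n\ge4$. By (16), it is enough to construct $n$ tasks of rank $2n$ such that $m\|H^{1/2}A^m\|^2\ge cn^3$ for every order and all large $m$.

**The tasks.** Let $\mathcal Y$ be the space of symmetric $n\times n$ matrices with zero diagonal whose entries sum to zero, with the Frobenius inner product. We apply Lemma 7 on the space of pairs $(x,Y)$, where $x=(x_1,\dots,x_n)\in(\mathbb R^n)^n$ and $Y\in\mathcal Y$, complexifying when needed.

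Fix an index $p$ and define the vector $b$ by $\langle b,x\rangle=\sum_lx_l(p)$. For a small absolute constant $\delta\in(0,1]$ and a large number $\Lambda$, put
$$\alpha_l=n(n+l),\qquad\gamma=\frac{6(n-1)}{n+1},\qquad\beta=\frac{\delta n}\gamma,\qquad W=\sqrt\beta\,\langle b,x\rangle I+\Lambda Y,$$
$$\Theta_j(x,Y)=\Big(\big(\sqrt{\alpha_l}\,x_l(j)\big)_{l=1}^n,\ \text{row $j$ of }W\Big)\in\mathbb R^{2n}.$$
Reordering the tasks amounts to permuting coordinates and changing $p$. It therefore suffices to treat the order $1,\dots,n$ with $p$ arbitrary.

Let $G_0=\bigoplus_l\alpha_l\nabla$. Let $\nabla$ act on matrices through the row index, and let $\Pi$ be the orthogonal projection onto $\mathcal Y$. The flow $e^{-tG}$ is given by
$$\dot x=-G_0x-\sqrt\beta\operatorname{tr}(\nabla W)\,b,\qquad\dot Y=-\Lambda\,\Pi\nabla W.$$
It is a contraction, because $\operatorname{Re}\langle z,\nabla z\rangle=\frac12\|\nabla z\|^2$.

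**Eliminating $Y$.** Define an even function on $\mathbb Z_n$ by
$$\psi(t)=1-\frac{6t(n-t)}{n(n+1)}\qquad(0\le t\le n),$$
and let $W_*=(\psi(i-j))_{i,j}$. We need the following facts.

- $W_*-I\in\mathcal Y$, because $\psi(0)=1$ and $\sum_{t=1}^{n-1}\psi(t)=0$.
- $\Pi\nabla W_*=0$. Indeed, the symmetric part of $\nabla W_*$ has entries $\psi(t)-\frac12(\psi(t-1)+\psi(t+1))$ with $t=i-j$, and these are constant off the diagonal.
- $\operatorname{tr}\nabla W_*=n(\psi(0)-\psi(1))=\gamma$.
- The squared distances from the rows of $W_*$ to its last row sum to $\sum_{t,t'\in\mathbb Z_n}(\psi(t)-\psi(t'))^2$. This is at least $cn^2$, because $\psi\ge1/2$ on $[0,n/12]$ and $\psi\le0$ on $[n/3,2n/3]$.

Put $Z=W-\sqrt\beta\langle b,x\rangle W_*\in\mathcal Y$ and $G_1=G_0+\delta n\,bb^*$. The flow becomes
$$\dot x=-G_1x-\sqrt\beta\operatorname{tr}(\nabla Z)\,b,\qquad\dot Z=-\Lambda^2\Pi\nabla Z-\sqrt\beta\langle b,\dot x\rangle(W_*-I).$$
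Start with $\|x(0)\|=1$ and $Z(0)=0$, so that $Y(0)\to0$ as $\Lambda\to\infty$.

A matrix with equal rows and zero diagonal vanishes, so $\|\nabla Z\|_F^2$ is positive definite on $\mathcal Y$. Since $x(t)$ stays bounded, there are positive constants $c_n,C_n$, independent of large $\Lambda$, with
$$\frac d{dt}\|Z\|_F^2\le-c_n\Lambda^2\|Z\|_F^2+C_n(1+\|Z\|_F^2).$$
Hence $Z\to0$ uniformly on $[0,1]$ as $\Lambda\to\infty$. It follows that $x(1)\to e^{-G_1}x(0)$ and $W(1)\to\sqrt\beta\langle b,e^{-G_1}x(0)\rangle W_*$.

Choose $x(0)$ parallel to $e^{-G_1^*}b$. Fix $\Lambda$ large enough for all $n$ values of $p$. The lower bound in Lemma 7 is then at least
$$c\,\delta n^3\,\|e^{-G_1^*}b\|^2.$$
It remains to show that $\|e^{-G_1^*}b\|\ge c$ for a suitable absolute constant $\delta$.

**Estimating $e^{-G_1^*}b$.** Let $h=n(n+G_0^*)^{-1}b$. Expanding each block in powers of the cyclic shift gives
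$$0\le\langle b,h\rangle=\sum_{l=1}^n\frac n{n+\alpha_l}\Big(1-\Big(1+\frac1{n+l}\Big)^{-n}\Big)^{-1}\le3.$$
Since $b=h+G_0^*h/n$, we also have $\|h\|^2\le\langle b,h\rangle\le3$. Moreover,
$$h=(1+\delta\langle b,h\rangle)\,n(n+G_1^*)^{-1}b.$$
The matrix $n(n+G_1^*)^{-1}$ is a contraction that commutes with $e^{-G_1^*}$, so
$$\|e^{-G_1^*}h\|\le4\|e^{-G_1^*}b\|. \tag{18}$$

Let $u_l$ be the vector $u$ from the proof of part (a), placed in block $l$. Then $G_0u_l=\alpha_l\ell\,u_l$ and $|\langle b,u_l\rangle|=n^{-1/2}$. By (17), $|\alpha_l\ell|\le4\pi n$ and $0\le\alpha_l\operatorname{Re}\ell\le4\pi^2$. Thus
$$|\langle h,e^{-G_0}u_l\rangle|\ge c_1n^{-1/2},\qquad c_1=\frac{e^{-4\pi^2}}{1+4\pi}.$$
For suitable scalars $\xi_l$ of modulus one, the unit vector $z=n^{-1/2}\sum_l\xi_lu_l$ therefore satisfies $|\langle h,e^{-G_0}z\rangle|\ge c_1$.

Put $s_0(t)=\langle b,e^{-tG_0}z\rangle$, so that $|s_0(t)|=n^{-1}|\sum_l\xi_le^{-t\alpha_l\ell}|$. The frequencies $\alpha_l\operatorname{Im}\ell$ are distinct integer multiples of $n\sin(2\pi/n)\in[4,2\pi]$. They thus have a common period between $1$ and $\pi/2$. Expand $e^{-t\alpha_l\operatorname{Re}\ell}$ in its power series, and apply Parseval's identity over that period to each term. This gives
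$$\|s_0\|_{L^2[0,1]}\le\frac1n\sum_{k\ge0}\frac{(4\pi^2)^k}{k!}\sqrt{\frac{\pi n}2}\le\frac C{\sqrt n}.$$

The difference $e(t)=e^{-tG_1}z-e^{-tG_0}z$ satisfies $e(0)=0$ and $\dot e=-G_0e-\delta n(\langle b,e\rangle+s_0)b$. Therefore
$$\frac d{dt}\|e\|^2\le2\delta n\big(|\langle b,e\rangle||s_0|-|\langle b,e\rangle|^2\big)\le\frac{\delta n}2|s_0|^2,$$
and so $\|e(1)\|^2\le C\delta$. Consequently
$$\|e^{-G_1^*}h\|\ge|\langle h,e^{-G_1}z\rangle|\ge c_1-\sqrt{3C\delta}.$$
For a small enough absolute constant $\delta$, this is at least $c_1/2$. By (18), $\|e^{-G_1^*}b\|\ge c_1/8$, which completes the proof. ∎
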